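# The Price of Forging Clicks: Optimal Black-Box Attacks and Defenses for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits clicks after seeing the displayed list is commonly expected to control any online learning to rank (OLTR) algorithm at a cost comparable to its regret. We show that this fails in the cascade model whenever the attacker knows the attraction probabilities only to a fixed precision, and we determine the true cost. It is governed by an explicit number $c>0$. Against learners with logarithmic regret, the optimal cost is $(\log T)^{1/(1-c)+o(1)}$ if $c<1$ and $T^{2c/(1+2c)+o(1)}$ if $c>1$. Our upper and lower bounds also cover larger regret rates. We then give a learner that knows neither the target, the horizon nor the attack cost $C$, and whose regret is $O((1+C)^{2+\epsilon})$ at all times with high probability. The exponent $2$ is optimal, and no bound in terms of $C$ alone is possible in the position-based model.

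## 1 Introduction

An OLTR algorithm repeatedly displays a list of items and learns from the clicks it receives. Zuo et al. [1] showed that an attacker who edits these clicks can make UCB-type rankers promote a chosen item at logarithmic cost. They asked whether one attack can handle every ranking algorithm, and they left lower bounds on the cost and robust algorithms open.

Ordinary bandits suggest a pessimistic answer. There the attacker lowers the rewards of the competing arms, the learner faces a legitimate instance in which the target is optimal, and the cost is proportional to the learner's regret [2, 3]. Theorem 4 of [1] asserts the same for arbitrary rankers and click models.

The cascade model behaves differently. A user leaves after the first click, so an attacker who deletes a click must also report what the user thought of the items below it. Nobody observed this. The attacker therefore reports more samples of these items than it has seen, and the reports are less informative than their number suggests. We show that a learner can test for this deficit, and we compute the exact rate at which the evidence accumulates.

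**Table 1.** Cost of promoting the target against all learners with $O(\log T)$ regret. The number $c_\Theta$ is defined in (2).

| Setting | Cost | Source |
|---|---|---|
| Position-based model, or cascade model with known attractions | $O(\log T)$ | Proposition 1 (standard) |
| Cascade model, $c_\Theta<1$ | $(\log T)^{1/(1-c_\Theta)+o(1)}$, optimal | Theorems 1 and 2 |
| Cascade model, $c_\Theta>1$ | $T^{2c_\Theta/(1+2c_\Theta)+o(1)}$, optimal | Theorems 1 and 2 |

**Contributions.**

1. We find the exact exponent for forging a Bernoulli stream online, with a matching forger and test (Section 3).
2. We give one attack that works against every cascade learner with a given regret rate, and we prove that its cost exponent is optimal (Theorems 1 and 2). In particular, Theorem 4 of [1] cannot hold in the cascade model.
3. We give a defense whose regret depends only on the unknown attack cost, with the optimal exponent (Theorems 3 and 4).

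**Related Work.** Attacks on bandits were introduced in [2, 3], and near-optimal costs against specific algorithms appear in [4]. Wang et al. [5] noted that deleting cascade clicks disturbs the lower positions, and they used list poisoning to attack general rankers. Balasubramanian et al. [6] showed that ignorance of the environment can make combinatorial bandits harder to attack. They found cascading bandits attackable in a model where the attacker overwrites outcomes but leaves the set of observed items unchanged. There the report need not be a valid click vector, so nothing has to be invented. The homogeneity test of [7] detects drifting means. We use such checks together with a test of informativeness.

Logarithmic regret with an unknown budget is possible if corruptions are fixed before the action is drawn [8]. For attackers who see the action, the bounds of [9, 10, 11] assume a known budget or have polynomial dependence on $T$, as in $\tilde O(\sqrt T+C^2)$. Those bounds allow an omniscient attacker, whereas ours use the attacker's uncertainty.

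Our forging problem is an online, large-deviation form of the sample amplification problem of Axelrod et al. [12, 13], and resampling from a sufficient statistic is taken from there. Lemma 3 adapts Rissanen's coding argument against superefficiency [14]; see also [15].

## 2 Preliminaries

There are $L$ items with attraction probabilities $\mu\in(0,1)^L$, and item $L$ is the target. In round $t$ the learner displays an ordered list $a_t$ of $K$ distinct items. We fix $K\ge2$ and $L\ge2K-1$. We write $\|\cdot\|$ for the maximum norm and $\sigma^2(p)=p(1-p)$.

**Click models.** In the position-based model (PBM) [16], position $k$ is clicked independently with probability $\kappa_k\mu_{a_{k,t}}$. In the cascade model [17], the user examines the list from the top, clicks an examined item $i$ with probability $\mu_i$, and leaves after the first click. A cascade click vector thus reveals one bit for every item down to the click, or for all $K$ items if there is no click.

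**Threat model.** As in [1], the attacker sees $a_t$ and the click vector $r_t^0$, and hands the learner any click vector $r_t$ that the model allows. Its cost is $C(T)=\sum_{t\le T}\|r_t-r_t^0\|_1$. Let $N_L(T)$ count the rounds that display the target. Bits revealed by $r_t^0$ are *genuine*, and bits revealed by $r_t$ are *reported*. We draw the genuine bits of each item in advance as an i.i.d. stream, from which each examination reads one bit.

Except in Section 4.3, $\mu$ is uniform on a box
$$\Theta=\prod_i[\ell_i,u_i]\subset(0,1)^L,\qquad \ell_i<u_i .$$
The attacker knows $\Theta$, which may be arbitrarily small, but not $\mu$. We order the items so that $u_1\ge\dots\ge u_{L-1}$, and assume $\ell_L<u_K$ and $\ell_L\le\ell_j$ for $j<K$. This covers every cube $[\ell,u]^L$, and every small box around a vector in which the target is strictly suboptimal. An attack *succeeds with budget* $\Phi(T)$ if $\mathbb P(C(T)\le\Phi(T))\to1$ and $N_L(T)/T\to1$ in probability.

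**Learners.** Let $\mathrm{Reg}(T)$ count the rounds whose displayed set is not a top-$K$ set. Call $\nu\in(0,1)^L$ *regular* if its top-$K$ set is unique. Let $\mathbb P_\nu$ denote an unattacked run on $\nu$.

Fix a rate $R=R(T)$ with $\log T\le R=o(T)$. A learner, which may know $T$, is *$R$-efficient* if $\mathbb E_\nu\mathrm{Reg}(T)=O(R)$ uniformly on every compact set of regular vectors. On such sets, $\mathbb E_\nu\mathrm{Reg}(T)$ is within constant factors of the usual cascade regret. CascadeUCB1 is $\log T$-efficient, since for sorted $\nu$ its usual regret is at most $\sum_{i>K}12\log T/(\nu_K-\nu_i)+O(L)$ [17].

## 3 Forging Binary Feedback

### 3.1 Threat Model

A *forger* reads i.i.d. $\mathrm{Ber}(p)$ bits $X_1,X_2,\dots$ in order and writes bits $Y_1,Y_2,\dots$. It has private coins and does not know $p$. It must write about $s^2>1$ bits per bit read, and it wants its output to look i.i.d. $\mathrm{Ber}(p)$. Throughout this section, $p$ lies in a fixed compact interval $I\subset(0,1)$, and $P_p(y)$ is the $\mathrm{Ber}(p)$ probability of a string $y$.

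### 3.2 Forging Algorithm

The forger works in blocks. It rescales the fluctuation of each input block so that the longer output block has the correct variance.

**Algorithm 1** (parameters $1<s\le\bar s$, $\eta\in(0,1)$, length $B$).

1. The output blocks have lengths $n_0=\lceil(1+1/\eta)\sqrt{\log B}\rceil$ and $n_b=\lceil(1+\eta)^b\sqrt{\log B}\rceil$ for $b\ge1$. Let $\bar n_b=n_0+\dots+n_b$. The last block $J$ is the first with $\bar n_J\ge B$.
2. The input blocks have lengths $m_b=\lceil n_b/\bar s^2\rceil$ if $\bar n_b\le\log^3B$, and $m_b=\lceil n_b/s^2\rceil$ otherwise. Let $\bar m_b=m_0+\dots+m_b$.
3. Let $U_b$ be the sum of input block $b$ plus an independent uniform variable on $(-\frac12,\frac12)$. Let $\hat p_b=(U_0+\dots+U_b)/\bar m_b$.
4. Output block $0$ is all zeros. For $b\ge1$, compute
$$V_b=n_b\hat p_{b-1}+\sqrt{n_b/m_b}\,(U_b-m_b\hat p_{b-1}).$$
Round $V_b$ to the nearest element of $\{0,\dots,n_b\}$, and output a uniformly random string of length $n_b$ with that many ones.

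### 3.3 Analysis

**Lemma 1.** The following hold as $B\to\infty$, uniformly in $p\in I$.

(a) The first $n$ output bits need no input if $n\le n_0$. They need at most $(1+2\eta)n/\bar s^2$ input bits if $n\le\log^2B$, and at most $(1+2\eta)n/s^2$ in general.

(b) Let $\rho=(\log B)^{1/3}B^{-1/2}$. There is an event $G$ of probability $1-o(1)$ on which $|\hat p_J-p|\le\rho/2$, such that for every string $y$ and every $\nu$ with $|\nu-p|\le\rho$,
$$\mathbb P(Y=y,\ G)\le B^{(1+2\eta)(s-1)^2/2}\,P_\nu(y).$$

The matching test measures how far a weighted running average wanders. Given $s>1$ and bits $Y_{m+1},\dots,Y_N$, define
$$e_n(p)=\sum_{i=m+1}^n\frac{i^s-(i-1)^s}{n^s}(Y_i-p),\qquad Z(p)=\sum_{n=m}^{N-1}e_n(p)^2,\qquad \Lambda=\log\frac Nm .$$
The weights in $e_n$ increase with $i$, are at most $s/n$, and sum to $1-(m/n)^s$. Hence
$$\big|\sqrt{Z(p)}-\sqrt{Z(p')}\big|\le\sqrt N\,|p-p'|. \tag{1}$$
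In the next two lemmas, $N^\gamma\le m\le N^{1-\gamma}$ for a fixed $\gamma>0$.

**Lemma 2.** For $d$ independent i.i.d. Bernoulli streams with means $p_1,\dots,p_d\in I$,
$$\mathbb P\Big(\sum_{j=1}^d\frac{Z_j(p_j)}{\sigma^2(p_j)}\ge ds^2\Lambda\Big)=O\big((N/m)^{-d(s-1)^2/2}\big).$$

**Lemma 3.** Let $p$ be uniform on $I$ and let $1<\lambda'<\lambda$. Consider any forger whose coins are independent of $(p,X)$. Let $E$ be the event that, for every $n\in[m\log N,N]$, it writes $Y_{m+1},\dots,Y_n$ having read at most $n/\lambda$ bits. For some $\epsilon>0$, uniformly over forgers,
$$\mathbb P\big(E,\ Z(p)\le\lambda'\sigma^2(p)\Lambda\big)=O(N^{-\epsilon}).$$

**Remark 1.** The exponent $(s-1)^2/2$ appears on both sides. A stream stretched by a factor above $s^2$ looks as unusual as an event of probability about $N^{-(s-1)^2/2}$, and the output of Algorithm 1 looks no more unusual than that.

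## 4 Attacks and Defenses for Online Learning to Rank

### 4.1 Position-Based Click Model

For comparison, we record the standard reduction [2, 3].

**Proposition 1.** In the PBM, and in the cascade model with $\mu$ revealed to the attacker, one attack succeeds against every $R$-efficient learner with any budget $\Phi$ such that $\Phi/R\to\infty$.

*Proof.* Let $S=\{1,\dots,K-1,L\}$. Put $\nu_j=\mu_j$ on $S$ and $\nu_i=\ell_L\mu_i/2$ elsewhere. In the PBM, keep each click outside $S$ with probability $\ell_L/2$. In the cascade model, resample the feedback from $\nu$ whenever the displayed set is not $S$. The learner's run has law $\mathbb P_\nu$. It therefore leaves $S$ for $O(R)$ rounds in expectation, and only those rounds cost anything. ∎

### 4.2 Cascade Click Model

Define
$$\lambda_\Theta=\prod_{i=K}^{2K-2}\max\Big\{1,\frac{1-\ell_L}{1-u_i}\Big\},\qquad c_\Theta=\frac K2\big(\sqrt{\lambda_\Theta}-1\big)^2>0. \tag{2}$$
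The number $\lambda_\Theta$ is the stretch that the learner forces by placing an item below the $K-1$ strongest suppressed competitors. For $c>0$, let
$$\Phi_c=\min\big\{R^{1/(1-c)},\ T(R/T)^{1/(1+2c)}\big\},\qquad B_c=\min\big\{R^{1/(1-c)},\ (T/R)^{2/(1+2c)}\big\},$$
where $R^{1/(1-c)}$ means $\infty$ if $c\ge1$. Then
$$B_c\to\infty,\qquad \Phi_c=RB_c^{\,c},\qquad B_c\le\Phi_c\le TB_c^{-1/2}, \tag{3}$$
and at least one of the two inequalities is an equality.

**Attack against arbitrary learners.** Fix $c>c_\Theta$, and write $B=B_c$, $\Phi=\Phi_c$ and $q=(1-\max_iu_i)^K$. Choose $s>\sqrt{\lambda_\Theta}$ with $K(s-1)^2/2<c$. Let $\bar s^2=\max\{s^2,8/q\}$, and let $\eta>0$ be small.

**Algorithm 2.** Let $S=\{1,\dots,K-1,L\}$. For each $j\in S$, run Algorithm 1 on the genuine bits of $j$, and call its output the *head* of $j$. Let $\tilde\mu_j$ be the point of $[\ell_j,u_j]\cap B^{-1/2}\mathbb Z$ nearest to its final estimate $\hat p_J$. In each round, go down the list and assign reported bits as follows, stopping at the first $1$.

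1. For an item outside $S$, report a fresh $\mathrm{Ber}(\ell_L-\eta)$ bit.
2. For $j\in S$ whose head is not used up, report its next head bit. If this needs a genuine bit not yet seen, the attack *starves* and stops.
3. Otherwise, if the user did not examine $j$, report a fresh $\mathrm{Ber}(\tilde\mu_j)$ bit.
4. Otherwise, let $x$ be the genuine bit. If $\Phi=B$ (*mode I*), report $x$. If $\Phi>B$ (*mode II*), pass $x$ through the maximal coupling from $\mathrm{Ber}(\pi)$ to $\mathrm{Ber}(\tilde\mu_j)$, where $\pi$ is the posterior mean of $\mu_j$ given its earlier genuine bits.

**Theorem 1.** For every $c>c_\Theta$, there is an attack, depending only on $\Theta,T,R$ and $c$, that succeeds with budget $\Phi_c$ against every $R$-efficient learner.

*Proof sketch.* By Lemma 1, the transcript has likelihood ratio $o(B^c)$ against a legitimate instance in which $S$ is optimal. So the learner leaves $S$ at most $RB^c$ times. The heads cost $O(B)$. Mode II also pays $O(B^{-1/2})$ per round to keep its estimation error hidden.

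**A matching learner.** Now fix $0<c<c_\Theta$ and $\delta\in(0,1)$, and again write $B=B_c$ and $\Phi=\Phi_c$. Choose $\mu^*$ in the interior of $\Theta$ near $(u_1,\dots,u_{L-1},\ell_L)$. Take its coordinates distinct, with $\mu_1^*>\dots>\mu^*_{L-1}$ and $\mu_K^*>\mu_L^*$. Define $\lambda^*$ as in (2), with $\mu_i^*$ and $\mu_L^*$ in place of $u_i$ and $\ell_L$. If $\mu^*$ is near enough, there are $s>1$ and $\zeta>0$ with
$$c<K(s-1)^2/2,\qquad (s+6\zeta)^2<\lambda^*.$$
Choose $\eta>0$ small, and then constants $D$ and $h_0$ large. Let $\Theta^*=\{\mu:\|\mu-\mu^*\|\le\eta\}\subset\Theta$.

A *probe of size $n$* displays each item in first position $n$ times and returns the vector $v$ of reported click frequencies. We say that $v$ *points to* a $K$-set $S\ni L$ if
$$|v_j-\mu_j^*|\le9\eta\quad(j\in S),\qquad v_i\le\min_{j\in S}\mu_j^*+9\eta\quad(i\notin S).$$
At most one such set exists, because otherwise two coordinates of $\mu^*$ would be within $18\eta$.

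Among the items $i\notin S$ with $\mu_i^*>\mu_L^*$, let $P_S$ consist of the $K-1$ with largest $\mu_i^*$, or of all of them if there are fewer. Put
$$\pi_S=(1-\mu_L^*-10\eta)^{|P_S|},\qquad H=\lfloor\log_2B\rfloor,\qquad T_1=\lfloor\delta T/(K+2)\rfloor,$$
$$k(h)=\lceil\log_2(DR2^{ch})\rceil,\qquad r_h=\zeta\min_i\sigma(\mu_i^*)\sqrt{h/2^{h+1}}.$$
By (3), $k(h)\ge h$ for $h\le H$.

**Algorithm 3.**

1. *Audit.* Run stages $k=1,2,\dots$. Stage $k$ starts with a probe $v^k$ of size $\lceil\eta2^k\rceil$. If $v^k$ points to a set $S$, do the following for each $j\in S$.
   - Display $P_S$, then $j$, then fillers from outside $S$, until $2^{k-1}$ bits of $j$ are reported. Call them $Y_{j,n}$, for $2^{k-1}<n\le2^k$.
   - If some $Y_{j,n}$ has not arrived within $(n-2^{k-1}+\eta2^k)/\pi_S$ displays, abort the stage and call it *late*.
2. *Tests.* For $h=h_0,\dots,H$ in order, run test $h$ right after stage $k(h)$. Its *window* consists of the stages $\lfloor\eta h\rfloor<k\le k(h)$.
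   - Reject if a window stage is late or has $\|v^k-v^{k(h)}\|>2\eta$.
   - Otherwise, accept if the window probes do not all point to a common set.
   - If they all point to $S$, let $\bar Y_j$ be the mean of the audit bits of $j$ in stage $k(h)$. With $m=2^{\lfloor\eta h\rfloor}$ and $N=2^h$, put
   $$W_h(p)=\Big(\frac1{K\Lambda}\sum_{j\in S}\frac{Z_j(p_j)}{\sigma^2(\mu_j^*)}\Big)^{1/2}.$$
   If $W_h(\bar Y)\le s+2\zeta$, accept and *record* $(S,\bar Y,h)$. Otherwise reject.

   The audit ends at the first acceptance. If test $H$ rejects, it ends with an *alarm*. Let $v$ be its last probe.
3. *Selection.* Run CascadeUCB1 afresh for $T_1$ rounds, and let $\hat S$ be the set displayed in a uniformly random one of them. For each $j\in\hat S$, display $\hat S$ with $j$ first for $T_1$ rounds, obtaining a frequency $\bar\mu_j$.
4. *Verification.* Raise an alarm if any of the following holds for some $j\in\hat S$:
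   - $v_i>v_j+3\eta$ for some $i\notin\hat S$;
   - $|\bar\mu_j-v_j|>2\eta$;
   - there is a record with $j\in S$ and $|\bar\mu_j-\bar Y_j|>2r_h$.
5. *Commitment.* If there was an alarm, run a probe of size $\lceil D\Phi\rceil$, and replace $\hat S$ by $\{1,\dots,K\}$ if the result is within $2\eta$ of $\mu^*$. In all cases, display $\hat S$ in the remaining rounds.

**Theorem 2.** Let $0<c<c_\Theta$. Algorithm 3 is $R$-efficient. For all large $T$ and every attacker, even one that knows the learner and its coins,
$$\mathbb P\big(C(T)\le\Phi_c\ \text{ and }\ N_L(T)>\delta T\ \big|\ \mu\in\Theta^*\big)\le\delta .$$
In particular, no attack on this learner succeeds with budget $\Phi_c$.

*Proof sketch.* Without an attack, Lemma 2 makes long audits and alarms rare enough to be affordable. Under an attack, verification forces the recorded means to be nearly correct, and Lemma 3 shows that forged bits then fail the test.

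Taking $R=\log T$ gives Table 1. For example, on $\Theta=[0.1,0.2]^L$ the optimal cost grows like $(\log T)^{1.21\ldots}$ for $K=5$ and like $T^{0.83\ldots}$ for $K=10$.

### 4.3 General Defense with Unknown Target and Budget

Algorithm 3 is tailored to a target and a budget. The next learner needs neither, and it does not know $T$. In this subsection $\mu$ is uniform on $[0,1]^L$.

Given $\epsilon,\delta>0$, choose $\Delta>0$ so that the numbers $0,\mu_1,\dots,\mu_L,1$ are pairwise at least $\Delta$ apart with probability at least $1-\delta/2$. Choose $s>1$ and $\zeta>0$ with $(s+3\zeta)^2<1+\Delta/2$. Take $\eta,\gamma>0$ small and then $m_0$ large. Let $\langle x\rangle$ be the least power of two above $\max\{x,m_0\}$. Below, $t$ always denotes the number of rounds played so far.

**Algorithm 4.** Repeat the following epoch.

1. Run a probe $v$ of size $m_*=\langle t\rangle$. End the epoch if $v\notin[\Delta/2,1-\Delta/2]^L$. Let $S$ be a top-$K$ set of $v$, and pick any $j\in S$.
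2. Audit each $i\notin S$ in turn. Set $m=\langle t\rangle$ and $N=\lceil m^{1+\gamma}\rceil$. Display a list beginning $(i,j)$ until $N-m$ bits $Y_{m+1},\dots,Y_N$ of $j$ are reported. End the epoch if some $Y_n$ has not arrived within $n/(1-v_i-2\eta)$ displays.
3. Set $\tau_0=\langle t^{1+\gamma}\rangle$ and $\tau_b=2^b\tau_0$. In block $b=0,1,\dots$, display $S$ with each of its items first for $\tau_b$ rounds, obtaining frequencies $\bar\mu^b\in[0,1]^S$.
   - After block $0$, end the epoch unless $\|\bar\mu^0-v_S\|\le2\eta$ and every audit of the epoch satisfies $Z(\bar\mu_j^0)\le(s+2\zeta)^2\sigma^2(v_j)\Lambda$.
   - After block $b\ge1$, end the epoch if $\|\bar\mu^b-\bar\mu^{b-1}\|>\tau_b^{-1/2}\log\tau_b$.

**Theorem 3.** In the cascade model there is a constant $A=A(K,L,\epsilon,\delta)$ such that, against every attacker, with probability at least $1-\delta$, Algorithm 4 satisfies
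$$\mathrm{Reg}(T)\le A\,(1+C(T))^{2+\epsilon}\qquad\text{for all }T.$$

If the attacker knows that $\mu$ has some other density bounded by $D$, the failure probability is at most $D\delta$. The theorem therefore covers any fixed precision of prior knowledge.

**Theorem 4.** Let $\delta<5^{1-L}/40$ and let $f$ be a finite nondecreasing function. Suppose that a learner guarantees, against every attacker and with probability at least $1-\delta$, that $\mathrm{Reg}(T)\le f(C(T))$ for all $T$. In the cascade model, $f(C)$ cannot be $O(C^{2-\epsilon})$ for any $\epsilon>0$. In the PBM, no such $f$ exists.

## 5 Concluding Remarks

Censored feedback protects a cascade learner, because suppressing an item forces the attacker to invent data about other items. We determined the resulting attack cost and the best horizon-free regret, both at the level of exponents.

Our constants are not optimized and can be very large, and the defenses rely on the cascade model being correct. At the critical value $c_\Theta=1$ with $R=\log T$, we only show that the cost exceeds every power of $\log T$ and is at most $T^{2/3+o(1)}$. The case $L<2K-1$ and other censored click models remain open.

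## Appendix A: Proofs

Implicit constants depend only on fixed parameters, and never on $T$ or on the attacker. Constants in $O(\eta)$ do not depend on $\eta$.

### A.1 Proof of Lemma 1

Uniformly in $b\ge1$ we have $n_b=(\eta+o(1))\bar n_{b-1}$. Also $J=(1+o(1))\log B/\log(1+\eta)$. Output block $b\ge1$ needs $\bar m_b$ input bits, which gives (a).

For (b), write $\sigma=\sigma(p)$ and set
$$z_b=\frac{U_b-m_bp}{\sigma\sqrt{m_b}},\qquad x_b=\frac{\sqrt{\bar m_b}(\hat p_b-p)}{\sigma},\qquad \theta_b=\frac{\sqrt{n_b}-\sqrt{m_b}}{\sqrt{\bar m_{b-1}}},\qquad d_b=\theta_bx_{b-1}.$$
Then $V_b=n_bp+\sigma\sqrt{n_b}(z_b+d_b)$. The $\theta_b$ are bounded. Moreover $\theta_b^2=\eta(s-1)^2+o(1)$ whenever $\bar n_{b-1}\ge\log^4B$, which excludes only $O(\log\log B)$ blocks.

We have $\mathbb Ex_b^2=1+o(1)$ and $\mathbb Ex_b^4=O(1)$. For $b<b'$, independence of the increments gives $\mathrm{Cov}(x_b^2,x_{b'}^2)=(\bar m_b/\bar m_{b'})\mathrm{Var}(x_b^2)$, which decays geometrically in $b'-b$. So $\sum_bd_b^2$ has variance $O(J)$, as does the martingale $\sum_bd_bz_b$. By Chebyshev's inequality and $\eta/\log(1+\eta)\le1+\eta$, with probability $1-o(1)$,
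$$\sum_{b=1}^J\Big(d_bz_b+\frac{d_b^2}2\Big)\le\Big(\frac{(1+\eta)(s-1)^2}2+o(1)\Big)\log B. \tag{4}$$

Let $G$ be the event that (4) holds together with
$$|z_b|+|d_b|\le\log n_b\ \ (1\le b\le J),\qquad \sum_b\sqrt{n_b}\,|z_b+d_b|\le B\rho,\qquad |\hat p_J-p|\le\rho/2.$$
The first condition fails with probability at most $\sum_be^{-\Omega(\log^2n_b)}=o(1)$ by Hoeffding's inequality. The other two fail with probability $o(1)$ by Markov's inequality.

Let $f_n$ be the density of a $\mathrm{Bin}(n,p)$ variable plus a uniform variable on $(-\frac12,\frac12)$. The de Moivre–Laplace theorem gives
$$f_n(np+\sigma\sqrt n\,z)=\frac{e^{-z^2/2+o(1)}}{\sigma\sqrt{2\pi n}}\qquad\text{uniformly for }|z|\le2\log n,\ p\in I.$$
Given $U_0$, the map $(U_b)_{b\ge1}\mapsto(V_b)_{b\ge1}$ is triangular with diagonal entries $\sqrt{n_b/m_b}$. So $V$ has conditional density $\prod_b\sqrt{m_b/n_b}\,f_{m_b}(U_b)$. On $G$, the ratio of this density to $\prod_bf_{n_b}(V_b)$ is $\exp(\sum_b(d_bz_b+d_b^2/2)+o(J))$.

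Under the density $\prod_bf_{n_b}$, rounding and shuffling produce i.i.d. $\mathrm{Ber}(p)$ bits. Block $0$ contributes a factor $(1-p)^{-n_0}=B^{o(1)}$. Therefore
$$\mathbb P(Y=y,\ G)\le B^{(1+\eta)(s-1)^2/2+o(1)}P_p(y).$$
Finally, on $G$ the number of ones in $Y$ is $\bar n_Jp+O(B\rho)$. For such $y$ and $|\nu-p|\le\rho$, we have $\log(P_p(y)/P_\nu(y))=O(B\rho^2)=o(\log B)$. ∎

### A.2 Proof of Lemma 2

Consider one stream, and write $\xi_n=Y_n-p$ and $\sigma=\sigma(p)$. Then $e_m=0$ and
$$e_n=(1-g_n)e_{n-1}+g_n\xi_n,\qquad g_n=1-(1-1/n)^s=s/n+O(n^{-2}).$$
Let $G$ be the event that $|e_{n-1}|\le n^{-2/5}$ for all $m<n\le N$. The squared weights in $e_n$ sum to at most $s/n$. By Hoeffding's inequality, $\mathbb P(G^c)$ is smaller than every negative power of $N$.

Put $\theta=(s-1)/(2s^2)$ and $\Gamma_n=\theta(ne_n^2-(n-1)e_{n-1}^2)/\sigma^2$. When $|e_{n-1}|\le n^{-2/5}$,
$$\Gamma_n=\frac\theta{\sigma^2}\Big((1-2s)e_{n-1}^2+2se_{n-1}\xi_n+\frac{s^2\xi_n^2}n\Big)+O(n^{-7/5}).$$
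Since $\theta(1-2s)+2\theta^2s^2=-(s-1)/(2s)$, Taylor expansion gives
$$\log\mathbb E\big[e^{\Gamma_n}\mid Y_{m+1},\dots,Y_{n-1}\big]=-\frac{s-1}{2s}\,\frac{e_{n-1}^2}{\sigma^2}+\frac{s-1}{2n}+O(n^{-6/5}).$$
Stop the resulting exponential supermartingale when the bound on $e_{n-1}$ first fails. The error terms are summable, and $\sum_n\Gamma_n=\theta Ne_N^2/\sigma^2\ge0$. Hence
$$\mathbb E\Big[\mathbf 1_G\exp\Big(\frac{s-1}{2s}\,\frac{Z(p)}{\sigma^2}\Big)\Big]=O\big(e^{(s-1)\Lambda/2}\big).$$
Multiply over the $d$ streams and apply Markov's inequality. The resulting exponent is $d\Lambda\big(\frac{s-1}2-\frac{s(s-1)}2\big)=-d\Lambda(s-1)^2/2$. ∎

### A.3 Proof of Lemma 3

Condition on the forger's coins, and write $\sigma=\sigma(p)$. We turn a small value of $Z(p)$ into a code for $X$ that is too good.

**A predictor.** For $n\ge m\log N$, let $q_n=p+e_n(p)/(1-(m/n)^s)$. This is a weighted average of the output bits and does not involve $p$. Redefine $q_n=1/2$ if those bits are not written within $n/\lambda$ reads. Then $q_n$ is a function of the first $\lfloor n/\lambda\rfloor$ input bits.

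Let $k_0=\lceil(m\log N+1)/\lambda\rceil+1$ and $M=\lfloor N/\lambda\rfloor$, and let $\bar X_k$ be the mean of the first $k$ input bits. For $k_0\le k<M$, take the average $\lambda^{-1}\int_{\lambda(k-1)}^{\lambda k}q_{\lfloor x\rfloor}\,dx$. Project it onto $[\bar X_k-k^{-2/5},\bar X_k+k^{-2/5}]$ and then onto $I$. The result $\pi_k$ is a function of $X_1,\dots,X_k$.

Let $G$ be the event that $|\bar X_k-p|\le k^{-2/5}$ for all $k\ge k_0$ and $|\bar X_M-p|\le N^{-1/2}\log N$. Its complement has probability smaller than every negative power of $N$. Let $F$ be the intersection of $G$ with the event in the lemma. Fix $\lambda'/\lambda<\beta<\beta'<1$. On $F$ the projections do not increase the error, so for large $N$ Jensen's inequality gives
$$\sum_k(\pi_k-p)^2/\sigma^2\le\beta\Lambda. \tag{5}$$

**Its likelihood.** The likelihood ratio of the predictions $\pi_k$ against $p$ is
$$\Pi=\prod_{k=k_0}^{M-1}\Big(1+\frac{(\pi_k-p)(X_{k+1}-p)}{\sigma^2}\Big).$$
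Choose $\alpha>0$ with $(1+\alpha)\beta<\beta'$. While $|\bar X_k-p|\le k^{-2/5}$, we have $|\pi_k-p|\le2k^{-2/5}$. The $k$-th factor raised to the power $-\alpha$ then has conditional mean at most
$$\exp\Big(\frac{\alpha(1+\alpha)}2\,\frac{(\pi_k-p)^2}{\sigma^2}+O(k^{-6/5})\Big).$$
The stopped supermartingale and (5) give $\mathbb E[\mathbf 1_F\Pi^{-\alpha}]=O(e^{\alpha(1+\alpha)\beta\Lambda/2})$. Thus $\mathbb P(F,\ \Pi\le e^{-\beta'\Lambda/2})=O(e^{-\Omega(\Lambda)})$.

**The coding bound.** The Krichevsky–Trofimov distribution gives each $x\in\{0,1\}^{k}$ probability at least $\max_pP_p(x)/(2\sqrt k)$ [18]. Let $Q$ be the distribution on $\{0,1\}^M$ that uses it for the first $k_0$ bits and then predicts with $\pi_k$. It does not depend on $p$.

If $\Pi>e^{-\beta'\Lambda/2}$, then $P_p(X)\le2\sqrt{k_0}\,e^{\beta'\Lambda/2}Q(X)$. For a fixed string, $G$ confines $p$ to an interval of length $2N^{-1/2}\log N$. Integrating over $p$ and summing over strings,
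$$\mathbb P(F,\ \Pi>e^{-\beta'\Lambda/2})=O\big(\sqrt{k_0/N}\,e^{\beta'\Lambda/2}\log N\big)=O\big(e^{-(1-\beta')\Lambda/2}\log^{3/2}N\big).$$
The lemma follows because $\Lambda\ge\gamma\log N$. ∎

### A.4 Proof of Theorem 1

We show that Algorithm 2 succeeds with budget $O(\Phi_c\log B_c)$ for every $c>c_\Theta$. This suffices. Indeed, for $c'>c$ we have $\Phi_{c'}/R\ge(\Phi_c/R)^{1+\epsilon}$ for some $\epsilon>0$, so $\Phi_c\log B_c=o(\Phi_{c'})$.

Say that the attack *fails* if it starves or if more than $\Phi$ rounds display a set other than $S$. In mode I we first analyze an *informed* version that uses $\mu_j$ in place of $\tilde\mu_j$ in step 3.

Put $\nu_i=\ell_L-\eta$ outside $S$. On $S$, put $\nu_j=\mu_j$ in mode I and $\nu_j=\tilde\mu_j$ in mode II. These vectors lie in a fixed compact set $\mathcal C$ of regular vectors with top set $S$.

**Change of measure.** Consider an auxiliary process in which the forgers may read their inputs in advance, and step 3 replaces step 4 whenever the current genuine bit is one of those inputs. It agrees with the attack until the first starvation.

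Condition on the forgers' inputs and coins, and in mode I also on $\mu$. Every reported bit of an item $i$ that is not a head bit is then $\mathrm{Ber}(\nu_i)$ given the past. In mode II this holds because, with $\mu$ integrated out, the genuine bit is $\mathrm{Ber}(\pi)$ given the past. So the reported transcript has law $\mathbb P_\nu$ conditioned on the streams of $S$ starting with the heads.

Given $\mu$, the $K$ forgers are independent. On the events of Lemma 1, $|\nu_j-\mu_j|\le\rho$ on $S$, and $\nu$ takes at most $O(\log^KB)$ values. Fix $c_1$ with $K(1+2\eta)(s-1)^2/2<c_1<c$. Summing Lemma 1(b) over heads and over these values shows that, for any family $(E_\nu)$ of events of the reported transcript, the auxiliary process satisfies
$$\mathbb P(E_\nu)\le o(1)+B^{c_1}\sup_{\nu'\in\mathcal C}\mathbb P_{\nu'}(E_{\nu'}). \tag{6}$$
By efficiency and Markov's inequality, it leaves $S$ more than $\Phi$ times with probability at most $o(1)+O(B^{c_1}R/\Phi)=o(1)$.

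**No starvation.** Fix $j\in S$. At a given time, let $D_j$, $G_j$ and $F_j$ count its displays, genuine bits and reported bits. Let $\bar G_j$ and $\bar F_j$ be the sums, over these displays, of its examination probabilities under $\mu$ and under $\nu$. Both sums are at least $qD_j$.

At most $K-1$ items precede $j$. Those in $S$ have $|\nu_i-\mu_i|\le\rho$, and the others have $\mu_i\le u_i$. So (2) gives $\bar G_j\ge(1/\lambda_\Theta-O(\eta))\bar F_j$.

We use two concentration bounds, each valid with probability $1-o(1)$.

- In the attack itself, Azuma's inequality gives $G_j\ge\bar G_j-\eta D_j$ whenever $D_j\ge n_0$.
- In the auxiliary process, $F_j\le\bar F_j+\eta D_j$ whenever $D_j\ge\frac12\log^2B$. Indeed, this fails under $\mathbb P_\nu$ with probability $e^{-\Omega(\log^2B)}$, and (6) applies.

Up to the first starvation, therefore,
$$G_j\ge qF_j/2\ \text{ if }F_j\ge n_0,\qquad G_j\ge(1/\lambda_\Theta-O(\eta))F_j\ \text{ if }F_j\ge\tfrac12\log^2B.$$
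Since $\bar s^2\ge8/q$, $s^2>\lambda_\Theta$ and $\eta$ is small, Lemma 1(a) shows that the next head bit is always available. So failure has probability $o(1)$.

**Removing the information in mode I.** In this mode, step 3 occurs only in rounds that leave $S$ or report a head bit. Before failure there are $O(\Phi+B)=O(B)$ such rounds. Each use of step 3 adds $O((\tilde\mu_j-\mu_j)^2)$ to the Kullback–Leibler divergence between the actual and informed processes, both stopped at failure. Since $\mathbb E(\tilde\mu_j-\mu_j)^2=O(1/B)$, this divergence is $O(1)$. The inequality
$$P(E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(E))}$$
shows that the actual attack also fails with probability $o(1)$.

**Cost.** Without failure, $N_L(T)\ge T-\Phi=T-o(T)$. A round costs at most $2$. It costs nothing unless it leaves $S$, reports a head bit, or changes a bit in step 4. The first two kinds number $O(\Phi)$.

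The third kind occurs only in mode II, where $\Phi=TB^{-1/2}$. A bit changes with conditional probability $|\pi-\tilde\mu_j|\le\mathbb E[|\mu_j-\tilde\mu_j|\mid\text{past}]$. So the expected number of changes is $O(TB^{-1/2})=O(\Phi)$, and Markov's inequality finishes the proof. ∎

### A.5 Proof of Theorem 2

Stage $k$ lasts $O(2^k)$ rounds, so the audit lasts $O(RB^c)=O(\Phi)=o(T)$ rounds. For large $T$, the final display in step 5 thus begins before round $\delta T$. By (3), $B\le T^{2/3}$, and
$$T_1r_H^2=\Omega(T^{1/3}),\qquad \Phi/T_1=o(r_H). \tag{7}$$
For $h_0\le h\le H$ we also have $r_H\le r_h\le\eta$ and
$$Rh2^{(c-1)h}\ge\log B. \tag{8}$$
For $c\ge1$, (8) follows from $R\ge\log T$. For $c<1$, it follows because $x^{c-1}\log x$ decreases for $x\ge2^{h_0}$ and $RB^{c-1}\ge1$.

Let $c_1=(1-\eta)K(s-1)^2/2$, which exceeds $c$ for small $\eta$.

**Efficiency.** Consider an unattacked run on $\nu$, and draw the audit bits $Y_{j,n}$ in advance. Call a probe *accurate* if it is within $\eta$ of $\nu$. By Hoeffding's inequality and (8), for large $D$ the following holds except with probability $O(B^{-c_1})$:
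$$\text{for all }h,\ v^{k(h)}\text{ is accurate and the means used by test }h\text{ satisfy }|\bar Y_j-\nu_j|\le r_h. \tag{9}$$

The probe of stage $k$ is inaccurate with probability $O(e^{-\Omega(2^k)})$. If it is accurate and points to $S$, then $\nu_i\le\mu_L^*+10\eta$ on $P_S$. Each display then reaches $j$ with probability at least $\pi_S$, so the stage is late with probability $O(2^ke^{-\Omega(2^k)})$.

In the same situation, $|\nu_j-\mu_j^*|\le10\eta$ on $S$. For each such $S$, Lemma 2 gives $W_h(\nu)\le s+\zeta$ except with probability $O(2^{-c_1h})$. Since $\Lambda\ge h/2$, the triangle inequality as in (1) gives
$$|W_h(p)-W_h(p')|\le\zeta\|p-p'\|/r_h. \tag{10}$$
Together with (9), these facts show that test $h$ rejects with probability $O(2^{-c_1h})$. The expected length of the audit is therefore $O(R+R\sum_h2^{(c-c_1)h})=O(R)$, uniformly in $\nu$.

Now let $\nu$ range over a compact set of regular vectors. CascadeUCB1 contributes $O(\log T)$ to the regret. The set $\hat S$ is suboptimal with probability $O(\log T/T)$, so displaying it also contributes $O(\log T)$.

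If $\hat S$ is optimal, (9) holds, and $|\bar\mu_j-\nu_j|\le r_H$ on $\hat S$, then verification raises no alarm. By (7), the total alarm probability is $O(B^{-c_1}+\log T/T)$. The last probe thus contributes $O(\Phi B^{-c_1}+\log T)=O(R)$.

If that probe is accurate and causes a replacement, then $\|\nu-\mu^*\|\le3\eta$ and $\{1,\dots,K\}$ is optimal. It is inaccurate with probability $O(1/T)$, because $\Phi\ge\log T$ and $D$ is large. So the learner is $R$-efficient.

**Robustness.** Let $\mu$ be uniform on $\Theta^*$, and work on the event $C(T)\le\Phi$. By (7) and Hoeffding's inequality, except with probability $o(1)$, we have $|\bar\mu_j-\mu_j|\le r_H$ on $\hat S$, and the probe of step 5 is within $\eta$ of $\mu$. An alarm then removes the target. It remains to bound the probability that there is no alarm and $L\in\hat S$.

In that case, some test $h$ accepted. Verification gives $|v_j-\mu_j^*|\le4\eta$ on $\hat S$, and $v_i\le\min_{j\in\hat S}\mu_j^*+7\eta$ outside $\hat S$. All window probes are within $2\eta$ of $v$, so they all point to $\hat S$. There is thus a record with $S=\hat S$, and $|\bar Y_j-\mu_j|\le3r_h$ on $S$. By (10), $W_h(\mu)\le s+5\zeta$. For small $\eta$, some $j\in S$ then satisfies
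$$Z_j(\mu_j)\le(s+6\zeta)^2\sigma^2(\mu_j)\Lambda. \tag{11}$$

We count the genuine bits of $j$ read by the time $Y_{j,n}$ is reported, for $m\log N\le n\le N$.

- The stages before the window last $O(m)\le\eta n$ rounds.
- The window probes so far last $O(\eta n)$ rounds.
- The audit lists of the other members of $S$ do not contain $j$.
- No window stage is late, so the audit list of $j$ has been displayed at most $(1+4\eta)n/\pi_S$ times in the window.

The set $S$ contains only $K-1$ non-target items. So the $k$-th largest value of $\mu^*$ outside $S$ is at least $\mu^*_{K-1+k}$. Each display of the audit list therefore reaches $j$ with probability
$$\prod_{i\in P_S}(1-\mu_i)\le(1/\lambda^*+O(\eta))\,\pi_S .$$
Fix $\lambda$ strictly between $(s+6\zeta)^2$ and $\lambda^*$. For small $\eta$, Hoeffding's inequality shows that the total count is at most $n/\lambda$ for all these $n$, except with probability $O(e^{-\Omega(m)})$.

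For fixed $(h,j)$, regard the whole interaction as a forger reading the genuine stream of $j$. Its coins are the other attraction probabilities, the other streams, and the coins of both players. These are independent of $\mu_j$ and its stream. By Lemma 3, the count bound and (11) hold together with probability $O(2^{-\epsilon h})$. Summing all these error terms over $S$, $j$ and $h\ge h_0$ gives at most $\delta/2$ when $h_0$ is large. ∎

### A.6 Proof of Theorem 3

We work on the event that $\mu$ is $\Delta$-separated. Here $o(\cdot)$ refers to $m_0\to\infty$. Fix $\omega>1$ with $2\omega^2\le2+\epsilon$.

Call the part of an epoch up to the end of block $0$ its *opening*. The probe ends by round $O(m_*)$. Each audit, and block $0$, raises the elapsed time from $t$ to $O(t^{1+\gamma})$. For small $\gamma$ and large $m_0$, the opening therefore ends by round $m_*^\omega$.

**A good event.** Extend each audit by hypothetical unattacked displays to an infinite sequence. Consider the following properties.

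- (G1) In each probe or block with $n$ rounds per item, the genuine frequencies are within $\frac18n^{-1/2}\log n$ of $\mu$.
- (G2) In each audit and for all $n\ge m$, the first $n$ displays produce $(1-\mu_i\pm\eta/2)n$ genuine bits of $j$.
- (G3) In each audit, the statistic computed from its first $N-m$ genuine bits of $j$ satisfies $Z(\mu_j)\le s^2\sigma^2(\mu_j)\Lambda$.
- (G4) No audit realizes the event of Lemma 3 with $\lambda'=(s+3\zeta)^2$ and $\lambda=1+\Delta/2$. Here the forger is the whole interaction, reading the genuine stream of $j$.

Each probe, audit and block is indexed by a power of two above $m_0$, namely $m_*$, $m$ or $\tau_b$. No index repeats within a type. By Hoeffding's inequality and Lemmas 2 and 3 with $I=[\Delta,1-\Delta]$, each failure probability is polynomially small in the index. For large $m_0$, all four properties thus hold throughout, except with probability $\delta/2$. Assume that they do.

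**Claim 1.** If an epoch ends in round $t$, then $t=O(C(t)^{2\omega})$.

Suppose first that it ends after block $b\ge1$. Then $t=O(\tau_b)$, and by (G1) the last two blocks cost $\Omega(\sqrt{\tau_b})$.

Otherwise it ends in its opening, so $t\le m_*^\omega$. It suffices to show that an opening with cost at most $\sqrt{m_*}$ passes every check. At that cost, (G1) gives $\|v-\mu\|\le\eta$, and (G2) shows that all deadlines are met.

In each audit, the reported bits arise from the genuine ones by at most $\sqrt{m_*}$ insertions, deletions and flips. Corresponding partial sums thus differ by at most $\sqrt{m_*}$. By summation by parts, $e_n(\mu_j)$ changes by at most $2s\sqrt{m_*}/n$. Since $m\ge m_*$, the value of $\sqrt{Z(\mu_j)}$ changes by $O(1)$.

Also $\|\bar\mu^0-\mu_S\|\le\tau_0^{-1/2}\log\tau_0=o(N^{-1/2})$ for every audit of the epoch, because $\tau_0\ge(N/2)^{1+\gamma}$. By (1), (G3) and $\sigma(v_j)/\sigma(\mu_j)=1+O(\eta)$, the checks after block $0$ pass.

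**Claim 2.** If $S$ is suboptimal and the epoch survives block $b\ge0$, then this block costs at least $\sqrt{\tau_b}$.

Suppose not. Then (G1) gives $\|\bar\mu^b-\mu_S\|\le\tau_b^{-1/2}\log\tau_b$. Adding the tolerances of blocks $1,\dots,b$ gives
$$\|\bar\mu^0-\mu_S\|=O(\tau_0^{-1/2}\log\tau_0)=o(N^{-1/2}).$$
The checks after block $0$ and (1) now imply that $\|v_S-\mu_S\|\le3\eta$, and that every audit of the epoch has $Z(\mu_j)\le(s+3\zeta)^2\sigma^2(\mu_j)\Lambda$.

Since $S$ is suboptimal, there are $i\notin S$ and $l\in S$ with $\mu_i\ge\mu_l+\Delta$. Hence $v_i\le v_l\le\mu_i-\Delta+3\eta$. In the audit of $i$, the deadlines and (G2) bound the number of genuine bits of $j$ read by the time of $Y_n$ by
$$m+n\,\frac{1-\mu_i+\eta/2}{1-\mu_i+\Delta-5\eta}\le m+n\Big(\frac1{1+\Delta}+O(\eta)\Big).$$
For $n\ge m\log N$ this is at most $n/(1+\Delta/2)$, contradicting (G4).

**Conclusion.** Let $t\le T$ be the last suboptimal round, if there is one, so that $\mathrm{Reg}(T)\le t$. If it lies in an opening, Claim 1 for the preceding epoch gives $m_*=O(1+C(T)^{2\omega})$; for the first epoch, $m_*=O(1)$. Then $t\le m_*^\omega=O((1+C(T))^{2\omega^2})$. Otherwise it lies in a block $b\ge1$ with suboptimal $S$. Then Claim 2 gives $t=O(\tau_{b-1})=O(C(T)^2)$. ∎

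### A.7 Proof of Theorem 4

Let $\mathcal D=[0.7,0.8]\times[0.4,0.6]^{L-1}$. Its volume is $w=5^{1-L}/10>4\delta$. For $\mu\in\mathcal D$, item $1$ is the best item. Call a round *marked* if it displays item $1$.

**PBM.** Let the attacker keep each click on item $1$ with probability $1/3$. The run is then an unattacked run on $(\mu_1/3,\mu_2,\dots,\mu_L)$, in which item $1$ is the worst item when $\mu\in\mathcal D$. This vector has density at most $3$.

So with probability at least $w-3\delta>\delta$, we have $\mu\in\mathcal D$ and at most $f(0)$ rounds are marked. The cost then stays bounded while the true regret diverges, contradicting the guarantee.

**Cascade model.** Suppose that $f(C)=O(C^{2-\epsilon})$. For $\mu\in\mathcal D$, let $\nu=(\mu_1-\frac12,\mu_2,\dots,\mu_L)$, in which item $1$ is the worst item. We construct two attackers that act only in marked rounds.

In its $n$-th marked display, an item has *level* $b=\lfloor\log_2n\rfloor$. Fix a large constant $b_0$. Let $\xi_{i,b}=1$ for $b<b_0$. For $b\ge b_0$, let the $\xi_{i,b}$ be independent and uniform on $[0,b^32^{-b/2}]$.

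The first attacker runs on $\nu$. It goes down the list, turns each genuine zero of an item $i$ into a click with probability $\xi_{i,b}$, and stops at the first click. Marked rounds then follow the cascade model with attractions $1-(1-\nu_i)(1-\xi_{i,b})$.

Its expected cost in the first $n$ marked rounds is $O(\sqrt n\log^3n)$. By Markov's inequality and the Borel–Cantelli lemma along powers of two, this cost is almost surely $O(\sqrt n\log^5n)$. Every marked round is suboptimal for $\nu$. When the guarantee holds, we therefore have $n\le f(O(\sqrt n\log^5n))=o(n)$ for every number $n$ of marked rounds that is reached. So only finitely many rounds are marked.

The second attacker runs on $\mu$. When item $i$ enters level $b$, it forms an estimate $\hat\nu_{i,b}$ from the mean of its genuine bits, subtracting $\frac12$ if $i=1$ and clipping to $[0,0.9]$. For $b<b_0$ the estimate is irrelevant. It resamples each marked round from the cascade model with attractions $1-(1-\hat\nu_{i,b})(1-\xi_{i,b})$.

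Each display yields a genuine bit with probability at least $5^{-K}$. For large $b_0$, with probability at least $3/4$, all estimates with $b\ge b_0$ thus satisfy $|\hat\nu_{i,b}-\nu_i|\le b2^{-b/2}$. Given such an estimate, the attractions that the two attackers use at this level are uniform variables whose laws are $O(b^{-2})$ apart in total variation.

Couple these variables maximally as each level begins. Unmarked rounds have the same law under $\mu$ and $\nu$. For large $b_0$, the two reported transcripts therefore coincide forever with probability at least $1/2$.

Integrate over $\mu\in\mathcal D$, and note that $\mu\mapsto\nu$ preserves volume. On an event of measure at least $w/2-2\delta>0$, the transcripts coincide and the guarantee holds in both runs. The second run then has finitely many marked rounds, so its cost is bounded while its regret diverges. This is a contradiction. ∎
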